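\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,appendix}
\newcommand{\BE}{{\mathbb E}}
\newcommand{\tp}{\tilde p}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem*{theoremprime}{Theorem 1$'$}

\begin{document}

\title{A short proof of exact marginal inference in\\ Latent Dirichlet Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Suppose that $n$ observations come from a mixture of $m$ known ``causes'', and that the mixture weights have a Dirichlet prior. How much work is it to find the posterior mean of the weights exactly?

\noindent
Maennel showed that time $O(3^n+m\cdot 2^n)$ and space $O(2^n)$ suffice, both for this mean and for the probability of the observations.

\noindent
We prove this theorem from $\Gamma(x+1)=x\,\Gamma(x)$ and the product rule for polynomials. Removing one observation at a time gives the formula for the posterior mean. The fact that the weights add up to one then turns this formula into the algorithm. The proof needs no generating functions, auxiliary random variables or sums over partitions.
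\end{abstract}

\section{Problem description}
Suppose that $Z$ is a set of $m$ ``causes'', and that the cause $z$ produces the ``event'' $w$ with a known probability $\beta(w|z)$. A mixture $\theta=(\theta_z)_{z\in Z}$ is drawn once. Each of the observations $w_1,\dots,w_n$ is then obtained independently, by drawing a cause from $\theta$ and an event from that cause. With topics as causes and words as events, this is the model for one document in Latent Dirichlet Allocation \cite{BNJ}. What do the observations tell us about $\theta$?

The prior for $\theta$ is the Dirichlet distribution with real parameters $\alpha_z>0$. On the simplex $\theta_z\ge0$, $\sum_z\theta_z=1$, it has the density
\[
 \frac{1}{B(\alpha)}\prod_z\theta_z^{\alpha_z-1},
 \qquad\text{where}\quad
 B(\alpha):=\frac{\prod_z\Gamma(\alpha_z)}{\Gamma(|\alpha|)},\quad
 |\alpha|:=\sum_z\alpha_z .
\]
We write $\BE$ for the expectation under this prior. We refer to observations by their positions in $N:=\{1,\dots,n\}$, so some of the $w_i$ may be equal. Put $\beta_i(z):=\beta(w_i|z)$. The likelihood of the observations in $I\subseteq N$ is the polynomial
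\[
 L_I(\theta):=\prod_{i\in I}\ \sum_{z}\beta_i(z)\,\theta_z ,\qquad L_\emptyset:=1,
\]
which is homogeneous of degree $|I|$. We want the probability of the observations and the Bayesian estimate of the mixture,
\begin{equation}\label{eq:goal}
 p(w_1,\dots,w_n|\alpha,\beta)=\BE[L_N],\qquad
 \BE[\theta_z|w_1,\dots,w_n]=\frac{\BE[\theta_zL_N]}{\BE[L_N]} .
\end{equation}
Whenever we speak of the estimate we assume $\BE[L_N]>0$, so that it is defined.

Multiplying out $L_N$ produces $m^n$ terms. The main result of Maennel \cite[Theorems 1 and 1$'$]{Maennel} is that \eqref{eq:goal} can nevertheless be evaluated in time $O(3^n+m\cdot2^n)$ and space $O(2^n)$. As in that paper, arithmetic and indexing operations have unit cost, and space counts the numbers stored apart from input and output.

\section{Our contributions}
We give a short, self-contained proof of this result, with the same bounds and for all $\alpha$ and $\beta$ (Theorems 1 and 1$'$ below).

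{\bf The idea} is to start with the Bayesian estimate, although it looks like the harder of the two quantities. Its numerator satisfies a one-step recursion (Lemma~\ref{lem:step}), which we can solve at once (Lemma~\ref{lem:solve}). Adding the solutions over all causes gives a recursion for the probabilities (Corollary~\ref{cor:rec}). After that it only remains to count operations.

{\bf As by-products} we recover the explicit sum over partitions in \cite{Maennel} and the extension to infinitely many causes (Corollaries~\ref{cor:part} and~\ref{cor:inf}). The theorems use neither. The lower bounds of \cite{Maennel} and its algorithm for small tree width are separate results, which we do not revisit.

\section{Related work}
The proof in \cite{Maennel} replaces $\theta$ by independent Gamma variables and factorizes a generating function indexed by multisets. It expands the logarithm, exponentiates again, and computes in a quotient of a polynomial ring. A further power series calculation with a ``virtual observation'' gives the estimate. All of these steps are absent below.

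Shorter proofs can be assembled from the literature in two ways.
\begin{itemize}
\item[a)] \emph{Through partitions.} The sum over partitions \eqref{eq:part} is a classical moment formula for Dirichlet processes; see Lo \cite{Lo} and Kerov and Tsilevich \cite{KT}. Do et al.\ \cite[Theorem 1]{Do} state it for Latent Dirichlet Allocation and trace it to \cite[Proposition 4.7]{GV}. It follows from the P\'olya urn \cite{BM}, or from the moment--cumulant formula for Gamma variables. One then converts it to a recursion over subsets, as in exact clustering \cite{KC,Greenberg}, and applies it again with an extra observation to get the estimate. Our argument reaches both the estimate and the recursion without this formula.

\item[b)] \emph{Through a Mecke identity.} The closest work is that of Dello Schiavo and Lytvynov \cite{DL}. Our recursion \eqref{eq:rec} is their equation (3.8), stated for $|\alpha|=1$ with a remark on the general case. They also use that the total mass is one, and cancel a term from both sides as we do. They start from the Mecke identity of a Poisson process, transfer it to the Gamma measure and then to the Dirichlet process, evaluate Beta integrals and polarize. Lemma~\ref{lem:solve} can be deduced from their equation (3.12). For finite $Z$ this route can be shortened, but it still rests on identifying the law of a random convex combination of $\theta$ and a vertex of the simplex. We only need the ratio of two monomial moments.
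\end{itemize}

Our starting point also has well-known relatives. Equation \eqref{eq:succ} is Laplace's rule of succession, and \eqref{eq:poly} is a form, for homogeneous polynomials, of the Stein identity of the Gamma distribution (see \cite{DZ}). Casale \cite{Casale} identifies integrals of products of linear forms over a simplex with normalizing constants of closed queueing networks. In that language, and for integer $\alpha_z$, Lemma~\ref{lem:step} is the recursion behind the mean value analysis of Reiser and Lavenberg \cite{RL}. So we do not claim the individual identities as new. The contribution is the direct route through them to Maennel's theorem.

\section{Removing one observation}
Write $(x)_d:=x(x+1)\cdots(x+d-1)$, with $(x)_0:=1$. For $I\subseteq N$ and $z\in Z$ define
\[
 \tp(I):=(|\alpha|)_{|I|}\cdot\BE[L_I],\qquad
 q_z(I):=(|\alpha|)_{|I|+1}\cdot\BE[\theta_zL_I].
\]
In particular $\tp(\emptyset)=1$.

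\begin{lemma}\label{lem:step}
\[
 q_z(I)=\alpha_z\,\tp(I)+\sum_{i\in I}\beta_i(z)\,q_z(I\setminus\{i\}).
\]
\end{lemma}
\begin{proof}
A monomial $f=\prod_{y\in Z}\theta_y^{k_y}$ of degree $d$ has $\BE[f]=B(\alpha+k)/B(\alpha)$. Multiplying it by $\theta_z$ raises $k_z$ by one, so $\Gamma(x+1)=x\,\Gamma(x)$ gives
\begin{equation}\label{eq:succ}
 (|\alpha|+d)\,\BE[\theta_zf]=(\alpha_z+k_z)\,\BE[f].
\end{equation}
Let $\partial_z$ be the derivative with respect to $\theta_z$ of a polynomial in $m$ variables. Since $k_zf=\theta_z\partial_zf$, we can write \eqref{eq:succ} as
\begin{equation}\label{eq:poly}
 (|\alpha|+d)\,\BE[\theta_zf]=\alpha_z\,\BE[f]+\BE[\theta_z\partial_zf].
\end{equation}
By linearity this holds for every homogeneous polynomial $f$ of degree $d$. Take $f=L_I$ and $d=|I|$, insert $\partial_zL_I=\sum_{i\in I}\beta_i(z)L_{I\setminus\{i\}}$, and multiply by $(|\alpha|)_d$.
\end{proof}

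\section{Summing over the causes}
Using Lemma~\ref{lem:step} as it stands would take a table of the $q_z$ for every cause, so we eliminate them. Following \cite{Maennel}, put
\[
 \beta_J(z):=\prod_{i\in J}\beta_i(z),\qquad
 \langle\beta_J\rangle:=\sum_z\alpha_z\,\beta_J(z).
\]
If we apply Lemma~\ref{lem:step} repeatedly, a set $J$ of observations can be removed in $|J|!$ orders. This gives the following formula.

\begin{lemma}\label{lem:solve}
\begin{equation}\label{eq:solve}
 q_z(I)=\alpha_z\sum_{J\subseteq I}|J|!\;\beta_J(z)\;\tp(I\setminus J).
\end{equation}
\end{lemma}
\begin{proof}
We use induction on $|I|$. In Lemma~\ref{lem:step}, the first term is the term $J=\emptyset$ of \eqref{eq:solve}, which settles the case $I=\emptyset$. By the induction hypothesis the other terms add up to
\[
 \alpha_z\sum_{i\in I}\ \sum_{J:\ i\in J\subseteq I}(|J|-1)!\;\beta_J(z)\;\tp(I\setminus J),
\]
and each nonempty $J$ occurs here $|J|$ times.
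\end{proof}

\begin{corollary}\label{cor:rec}
\begin{equation}\label{eq:rec}
 |I|\cdot\tp(I)=\sum_{\emptyset\ne J\subseteq I}|J|!\;\langle\beta_J\rangle\;\tp(I\setminus J).
\end{equation}
\end{corollary}
\begin{proof}
Sum \eqref{eq:solve} over $z$. Since $\sum_z\theta_z=1$, the left side becomes $(|\alpha|+|I|)\,\tp(I)$. On the right side $J=\emptyset$ contributes $|\alpha|\,\tp(I)$, which we cancel.
\end{proof}

The recursion \eqref{eq:rec} is all that the algorithm needs. Its solution is Maennel's explicit formula, in which $Part(I)$ denotes the set of partitions of $I$ into nonempty blocks.

\begin{corollary}\label{cor:part}
\begin{equation}\label{eq:part}
 \tp(I)=\sum_{\pi\in Part(I)}\ \prod_{J\in\pi}(|J|-1)!\;\langle\beta_J\rangle .
\end{equation}
\end{corollary}
\noindent(See appendix~\ref{app:part} for the proof.)

\section{Complexity of the general problem}
The causes enter \eqref{eq:rec} only through the $2^n$ sums $\langle\beta_J\rangle$, and these can be collected in a single pass.

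\begin{theorem}\label{thm:p}
Time $O(3^n+m\cdot2^n)$ and space $O(2^n)$ suffice to compute $p(w_1,\dots,w_n|\alpha,\beta)$, with one pass over the causes.
\end{theorem}
\begin{proof}
Index tables by subsets of $N$, written as bit masks, and tabulate $|J|$ and $|J|!$.

For each cause $z$ in turn, list all $\beta_J(z)$, using $\beta_\emptyset(z)=1$ and
\[
 \beta_{J\cup\{i\}}(z)=\beta_J(z)\,\beta_i(z)
 \qquad\text{for } i=1,\dots,n \text{ and } J\subseteq\{1,\dots,i-1\}.
\]
Add $\alpha_z\beta_J(z)$ to a running total for each $J$, and reuse the list for the next cause. After $O(m\cdot2^n)$ operations we have all $\langle\beta_J\rangle$, including $\langle\beta_\emptyset\rangle=|\alpha|$.

Starting from $\tp(\emptyset)=1$, compute all $\tp(I)$ by \eqref{eq:rec} in increasing order of the bit masks, so that each set comes after its proper subsets. This takes $O(1)$ operations for each of the $3^n$ pairs $J\subseteq I\subseteq N$. Output $\tp(N)/(|\alpha|)_n$. We have stored a fixed number of tables of size $2^n$.
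\end{proof}

\section{Bayesian estimate of the mixtures}
The formula for the estimate is already proved. By \eqref{eq:goal} and Lemma~\ref{lem:solve},
\begin{equation}\label{eq:est}
 \BE[\theta_z|w_1,\dots,w_n]=\frac{q_z(N)}{(|\alpha|+n)\,\tp(N)}
 =\frac{\alpha_z}{|\alpha|+n}\sum_{J\subseteq N}|J|!\;\beta_J(z)\,\frac{\tp(N\setminus J)}{\tp(N)} .
\end{equation}

\begin{theoremprime}
Time $O(3^n+m\cdot2^n)$ and space $O(2^n)$ suffice to compute all $m$ numbers $\BE[\theta_z|w_1,\dots,w_n]$, with two passes over the causes.
\end{theoremprime}
\begin{proof}
Compute the table of all $\tp(I)$ as in Theorem~\ref{thm:p}. Then, for each $z$, list the $\beta_J(z)$ again and output \eqref{eq:est}. This takes $O(2^n)$ operations per cause and no further tables.
\end{proof}

This completes the proof of the main result. Appendix~\ref{app:toy} carries out the computation in a small case.

Maennel points out that the formulas also apply to infinite $Z$. Let $\alpha$ be a measure of total mass $0<|\alpha|<\infty$ on a measurable space $Z$, and let $\theta$ be a Dirichlet process with parameter $\alpha$. Put $L_I:=\prod_{i\in I}\int\beta_i\,d\theta$ and $\langle\beta_J\rangle:=\int\beta_J\,d\alpha$, and define $\tp$ as before.

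\begin{corollary}\label{cor:inf}
If the $\beta_i\ge0$ are bounded and measurable, then \eqref{eq:rec} and \eqref{eq:part} hold in this setting, and for every measurable $A\subseteq Z$
\[
 \BE[\theta(A)|w_1,\dots,w_n]=\frac1{|\alpha|+n}\sum_{J\subseteq N}|J|!\;\frac{\tp(N\setminus J)}{\tp(N)}\int_A\beta_J\,d\alpha .
\]
\end{corollary}
\noindent(See appendix~\ref{app:inf} for the proof, which approximates the $\beta_i$ by step functions.)

\section{Conclusions and outlook}
Both exact inference bounds come from the single identity \eqref{eq:solve}. For one cause it is the Bayesian estimate, and summed over all causes it computes the probabilities that appear in that estimate. The Dirichlet density was used only once, for the moment ratio \eqref{eq:succ}. It would be interesting to know which other priors on the simplex have moment ratios simple enough for the same elimination of the causes.

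\appendix
\appendixpage

\section{Toy example}\label{app:toy}
The example in \cite{Maennel} has three causes and two observations, with
\[
 \alpha=(\tfrac13,\tfrac13,\tfrac13),\qquad
 \beta_1=(0.09,\,0.05,\,0.02),\qquad
 \beta_2=(0.02,\,0.05,\,0.08).
\]
The first pass and the recursion \eqref{eq:rec} give
\begin{center}
\begin{tabular}{r||c|c|c|c}
 $J$ & $\emptyset$ & $\{1\}$ & $\{2\}$ & $\{1,2\}$\\ \hline
 $\langle\beta_J\rangle$ & $1$ & $0.16/3$ & $0.05$ & $0.0059/3$\\
 $\tp(J)$ & $1$ & $0.16/3$ & $0.05$ & $0.0139/3$
\end{tabular}
\end{center}
Equation \eqref{eq:est} then yields $(138,148,131)/417\approx(0.3309,\,0.3549,\,0.3141)$, in agreement with the values reported there.

\section{Proof of Corollary \ref{cor:part}}\label{app:part}
Let $F(I)$ be the right side of \eqref{eq:part}. The empty set has only the empty partition, so $F(\emptyset)=1$. For every partition $\pi$ of $I$ we have $|I|=\sum_{J\in\pi}|J|$. Choosing $\pi$ and one of its blocks $J$ is the same as choosing a nonempty $J\subseteq I$ and a partition of $I\setminus J$. Hence
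\[
 |I|\cdot F(I)=\sum_{\emptyset\ne J\subseteq I}|J|\cdot(|J|-1)!\;\langle\beta_J\rangle\;F(I\setminus J).
\]
This is the recursion \eqref{eq:rec}, so $F=\tp$ by induction on $|I|$.\qed

\section{Proof of Corollary \ref{cor:inf}}\label{app:inf}
We use the same approximation as \cite[Corollary 2]{DL}. It is enough to prove \eqref{eq:rec}, \eqref{eq:part} and
\begin{equation}\label{eq:inf}
 (|\alpha|)_{n+1}\,\BE[\theta(A)L_N]=\sum_{J\subseteq N}|J|!\;\tp(N\setminus J)\int_A\beta_J\,d\alpha ,
\end{equation}
since dividing \eqref{eq:inf} by $(|\alpha|+n)\,\tp(N)$ gives the estimate.

First suppose that the $\beta_i$ and the indicator of $A$ are constant on the cells $C$ of a finite measurable partition of $Z$. By the definition of a Dirichlet process, the cells with $\alpha(C)=0$ have $\theta(C)=0$ almost surely, and the masses of the other cells have the Dirichlet distribution with parameters $\alpha(C)$. Take these other cells as causes. Then \eqref{eq:rec} and \eqref{eq:part} hold by the finite case, and \eqref{eq:inf} is \eqref{eq:solve} summed over the cells in $A$.

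In general, each $\beta_i$ is a uniform limit of nonnegative measurable functions with finitely many values. The finite case applies to these, since its proof put no upper bound on the $\beta_i(z)$. Because $\theta$ has mass one and $\alpha$ is finite, both sides of all three identities converge under such a limit.\qed

\end{document}
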